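\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{\mathcal{R}_\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Fav}{Fav}

\title{\textbf{Sharp Width and Dimension Thresholds for Shallow Neural Networks with Spatial Decay}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each neuron of a shallow network is constant along hyperplanes, so the network can decay at infinity only if many directions cooperate. The recent linear inversion theory for decaying targets builds this in as an assumption, by requiring the weight measure to have an absolutely continuous angular marginal. We determine how many directions decay actually requires. In $L^q(\R^d)$ the answer is a single exponent $s(q)$, equal to $d-1$ for $q\le2$, to $2d/q-1$ for $2\le q\le d$, and to $(d-1)/(q-1)$ for $q\ge d$.

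At finite width, every target in $L^q$ obeys the same zero--one law on balls of large radius $R$. With $o(R^{s(q)})$ neurons, no choice of activations and weights does asymptotically better than the zero function. For $q\ge2$, any width of larger order than $R^{s(q)}$ drives the error to zero with any standard activation. At infinite width, $s(q)$ is the least Hausdorff dimension of the set of directions of a nonzero network in $L^q$. For ReLU-type activations, angular absolute continuity is automatic exactly when $q\le2$, so the known linear inversion is optimal among all representing measures. Finally, for $1<q<\infty$, a nonzero ReLU network in $L^q$ can be locally affine outside a null set if and only if $d=2$ or $q\ge d$.
\end{abstract}

\section{Introduction}

Since Barron's work \cite{barron}, wide shallow networks have been modelled as integrals of neurons $\sigma(w\cdot x-b)$ against a signed measure. The Radon and ridgelet transforms recover this measure from the function, in general modulo polynomials \cite{sonoda,ongie,parhi}. Dus \cite{dus} showed that the polynomial ambiguity disappears when the target decays at infinity. For ReLU and related activations he obtained a linear isometry that sends a decaying target to its least-norm weight measure. His minimization runs only over measures whose angular marginal is absolutely continuous.

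The two assumptions in that theorem, decay of the function and spreading of its directions, are related. A single neuron has no decay at all. Its tails must be diluted or cancelled by neurons that point elsewhere. This leads to the question studied here: \emph{how many directions does a shallow network need in order to be localized?}

Several qualitative facts are known. In dimension $d\ge2$, finite networks with the usual activations represent no nonzero function in $L^q(\R^d)$, $q<\infty$ \cite{wangqu}, although they approximate uniformly every continuous function that vanishes at infinity \cite{nuland}. Infinite-width networks can be integrable \cite{ew}, and even compactly supported \cite{bump}. The closest quantitative results concern $L^2$. There the exponent $d-1$ appears in Logan's uncertainty principle for planar tomography \cite{logan}, and in the lower bounds for ridge approximation of Sobolev classes \cite{maiorov} and of radial functions \cite{oskolkov,klm}. For $q>2$, a classical principle bounds the dimension of the spectrum of an $L^q$ function from below by $2d/q$ \cite{salem,an,raani}. Applied to the cone over a closed set of directions, it leads to the exponent $2d/q-1$. We show that this exponent is the right one for $2\le q\le d$ and is too small for $q>d$.

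Localization also underlies a basic separation between shallow and deep networks. Ongie, Willett, Soudry and Srebro \cite{ongie} showed that a large class of compactly supported piecewise affine functions have infinite shallow norm. McCarty \cite{mccarty} proved their conjecture that an infinite-width ReLU network with finitely many affine pieces is a finite network. Such a network therefore cannot be a nonzero element of $L^q$. With countably many pieces, the question becomes one about Besicovitch sets.

\paragraph{Contributions.}
For $d\ge2$ and $1\le q<\infty$, set
\begin{equation}\label{eq:s}
s(q)=\begin{cases} d-1, & 1\le q\le 2,\\ 2d/q-1, & 2\le q\le d,\\ (d-1)/(q-1), & d\le q<\infty.\end{cases}
\end{equation}
For $q\ge2$, $s(q)$ is the larger of the last two expressions. It governs three results.
\begin{enumerate}
\item \textbf{A Zero--One Law for the Width (Theorem \ref{th:width}):} Fix any $g\in L^q(\R^d)$ and approximate it in $L^q(B_R)$ by a sum of $m$ ridge functions. The best error tends to $\|g\|_q$ if $m/R^{s(q)}\to0$, and to $0$ if $m/R^{s(q)}\to\infty$. There is no logarithmic gap. The lower bound allows arbitrary weights and a different activation for each neuron. For $q\ge2$, the upper bound is achieved by $m$ neurons with any standard activation.

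\item \textbf{Absolute Continuity and Exact Dimension (Theorems \ref{th:removable} and \ref{th:sharp}):} In a network belonging to $L^q$, the neurons with directions in a set of dimension less than $s(q)$ add up to a polynomial. For $q\le2$, this holds for every null set of directions. For $q>2$, the networks carried by sets of dimension $s(q)$ are dense in $L^q$. As a consequence, the absolute continuity assumption can be removed from the isometry theorem of \cite{dus} (Corollary \ref{cor:dus}).

\item \textbf{Decaying Piecewise Affine Networks (Theorem \ref{th:affine}):} For $1<q<\infty$, a nonzero ReLU network in $L^q$ that is locally affine outside a null set exists if and only if $d=2$ or $q\ge d$. In the other cases, decay at infinity forces the local regularity $W^{2,1}_{\mathrm{loc}}$.
\end{enumerate}
The case $q=2$ of the first result is close to \cite{logan,oskolkov,klm}. To our knowledge, the threshold for $q>2$, its change of form at $q=d$, and the third result are new.

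\paragraph{Organization of the Paper.}
Section \ref{sec:localization} proves the estimate behind all the lower bounds. Section \ref{sec:profiles} prepares the random superpositions used in the constructions. Sections \ref{sec:width}, \ref{sec:dimension} and \ref{sec:affine} prove the three results in order. Appendix \ref{sec:appendix} states the classical theorems that we use.

\subsection{Notations and Conventions}
Throughout, $d\ge2$, $1\le q<\infty$, $s=s(q)$, and $q'$ is the conjugate exponent. We write $B_R$ for the open ball of radius $R$ about the origin, and $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Constants $C$ may depend on $d$, $q$ and the activation.

The sphere carries its geodesic distance and its uniform probability measure $dw$. A function $a$ on $\Sp$ is extended to $\R^d\setminus\{0\}$ by homogeneity of degree zero, and $\nabla^ja$ denotes the derivatives of this extension. Fix a smooth even $\chi\ge0$, supported in $[-1,1]$ and equal to $1$ near $0$. For $v\in\Sp$ and $0<\delta\le1$, let $\chi_{\delta,v}$ be the probability density on $\Sp$ proportional to $\chi(\operatorname{dist}(v,\cdot)/\delta)$. Then $|\nabla^j\chi_{\delta,v}|\le C\delta^{1-d-j}$ for $j\le d$.

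The activation $\sigma$ is continuous and satisfies $|\sigma(t)|\le C(1+|t|)^{k_\sigma}$. As in \cite{dus}, $\mathcal M_p$ is the space of signed measures on $\Sp\times\R$ with $\|\mu\|_{\mathrm{TV},p}=\int(1+|b|)^p\,d|\mu|<\infty$, and
\[
\Rs^*\mu(x)=\int\sigma(w\cdot x-b)\,d\mu(w,b),\qquad \Rs\psi(w,b)=\int_{\R^d}\psi(x)\,\sigma(w\cdot x-b)\,dx .
\]
A \emph{network} is a function $\Rs^*\mu$ with $\mu\in\mathcal M_{k_\sigma}$. The \emph{angular marginal} of $\mu$ is the projection of $|\mu|$ on $\Sp$. For a Schwartz function $\psi$ we have $|\Rs\psi(w,b)|\le C_\psi(1+|b|)^{k_\sigma}$, and Fubini's theorem gives $\langle\Rs^*\mu,\psi\rangle=\int\Rs\psi\,d\mu$.

Finally, $\mathcal S_0$ is the space of real Schwartz functions with $\widehat\psi\in C_c^\infty(\R^d\setminus\{0\})$. It is dense in $C_0(\R^d)$ and in $L^r(\R^d)$ for $1<r<\infty$. A tempered distribution annihilates $\mathcal S_0$ if and only if it is a polynomial.

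\section{Angular Localization of the Generalized Radon Transform}\label{sec:localization}

We first construct test functions that see only the neurons with prescribed directions.

\begin{definition}[Angular Localization Operator]
For $\psi\in\mathcal S_0$ and a real even function $a\in C^\infty(\Sp)$, let $T_\psi a\in\mathcal S_0$ be the function whose Fourier transform is $a(\xi)\widehat\psi(\xi)$.
\end{definition}

By the projection-slice theorem, the integral of $T_\psi a$ over a hyperplane with unit normal $w$ is $a(w)$ times that of $\psi$. Hence
\begin{equation}\label{eq:intertwine}
\langle\Rs^*\mu,T_\psi a\rangle=\int a(w)\,\Rs\psi(w,b)\,d\mu(w,b).
\end{equation}
The next definition describes functions that behave like a smoothed indicator of $N$ caps of radius $\delta$.

\begin{definition}[Angular Cutoffs]
For $0<\delta\le1$, put $[a]_{\delta,r}=\sum_{j=0}^d\delta^j\|\nabla^ja\|_{L^r(\Sp)}$. A real even function $a\in C^\infty(\Sp)$ is an $(N,\delta)$-cutoff with constant $A$ if
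\[
[a]_{\delta,\infty}\le A\qquad\text{and}\qquad[a]_{\delta,1}\le AN\delta^{d-1}.
\]
When the constant is not mentioned, it depends only on $d$.
\end{definition}

\begin{lemma}[Cost of an Angular Cutoff]\label{lem:cost}
Let $\psi\in\mathcal S_0$, and let $a$ be an $(N,\delta)$-cutoff with constant $A$. If $N\delta^{s}\le1$, then
\[
\|T_\psi a\|_{q'}\le C_\psi\,A\,(N\delta^{s})^{1/2}.
\]
Moreover, if $q\le2$, then $\|T_\psi a\|_{q'}\le C_\psi\|a\|_{L^2(\Sp)}$ for every real even smooth $a$.
\end{lemma}

\begin{proof}
We may take $A=1$. Note that $[a]_{\delta,2}^2\le C[a]_{\delta,1}[a]_{\delta,\infty}\le CN\delta^{d-1}$. Constants in this proof may depend on $\psi$.

\medskip\noindent\textbf{Step 1: The range $q\le2$.}
The $L^1$ and $L^2$ norms of $a\widehat\psi$ are at most $C\|a\|_2$. So are the $L^\infty$ and $L^2$ norms of $T_\psi a$, and hence its $L^{q'}$ norm.

\medskip\noindent\textbf{Step 2: The range $2\le q\le d$.}
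Plancherel's theorem gives $\|(1+\delta|x|)^dT_\psi a\|_2\le C[a]_{\delta,2}$. By H\"older's inequality,
\[
\|T_\psi a\|_{q'}\le C\delta^{-d(1/2-1/q)}(N\delta^{d-1})^{1/2}=C(N\delta^{2d/q-1})^{1/2}.
\]

\medskip\noindent\textbf{Step 3: The range $q\ge d$.}
We claim that $\|T_\psi a\|_1\le CN$. Write $\xi=(\xi',\xi_d)$. After a finite partition of unity and a permutation of coordinates, we may assume that $\xi_d\ne0$ on $\supp\widehat\psi$. Choose $\zeta_1\in C_c^\infty(\R^{d-1})$ and $\zeta_2\in C_c^\infty(\R\setminus\{0\})$ with $\zeta_1(\xi'/\xi_d)\zeta_2(\xi_d)=1$ on this support, and put $\tilde a(y)=\zeta_1(y)a(y,1)$. Since $a$ is even, $T_\psi a=\psi*G$, where $\widehat G(\xi)=\tilde a(\xi'/\xi_d)\zeta_2(\xi_d)$. The substitution $\xi=\rho(y,1)$ gives
\[
G(x)=\int_{\R^{d-1}}\tilde a(y)\,\kappa(x_d+y\cdot x')\,dy,\qquad
\kappa(t)=\frac1{(2\pi)^d}\int_\R|\rho|^{d-1}\zeta_2(\rho)e^{i\rho t}\,d\rho .
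\]
As $\zeta_2$ vanishes near $0$, $\kappa$ is the $d$-th derivative of a Schwartz function. We estimate the integral either directly or after $d$ integrations by parts in $y$ in the direction of $x'$. This gives
\[
\int_\R|G(x)|\,dx_d\le C\min\big\{\|\tilde a\|_1,\ |x'|^{-d}\|\nabla^d\tilde a\|_1\big\}\le CN\delta^{d-1}\min\{1,(\delta|x'|)^{-d}\}.
\]
Integration over $x'\in\R^{d-1}$ proves the claim. Interpolating with the $L^2$ bound, we get
\[
\|T_\psi a\|_{q'}\le\|T_\psi a\|_1^{1-2/q}\|T_\psi a\|_2^{2/q}\le C\big(N\delta^{(d-1)/(q-1)}\big)^{1/q'} .
\]
This suffices, because $1/q'\ge1/2$ and $N\delta^s\le1$.
\end{proof}

\section{Localized Ridge Profiles and Their Random Superpositions}\label{sec:profiles}

Our lower bounds hold for all activations. The matching constructions use the following condition, which is assumed throughout this section.

\begin{hypothesis}[Localizable Activation]\label{hyp:loc}
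Some finite linear combination $\phi_0\not\equiv0$ of translates of $\sigma$ decays exponentially at $\pm\infty$.
\end{hypothesis}

\begin{remark}[Examples]
A finite difference of $\sigma$ has this property for ReLU and its positive integer powers, Leaky ReLU, ELU, the sigmoid, $\tanh$, Softplus, SiLU and GELU.
\end{remark}

Let $\phi$ be a translate of the $d$-th finite difference of $\phi_0$. Then $\phi\not\equiv0$, and for some fixed $c>0$,
\begin{equation}\label{eq:phi}
\phi(t)=\sum_i c_i\,\sigma(t-b_i),\qquad \phi=\phi_d^{(d)},\qquad|\phi(t)|+|\phi_d(t)|\le Ce^{-2c|t|}.
\end{equation}
Here the sum is finite and $\phi_d$ is the convolution of $\phi_0$ with a B-spline. A nonzero integrable function is odd about at most one point, so we can choose the translation such that $\phi$ is not odd and all $b_i\neq0$. For ReLU we take $\phi_0$ to be a hat function, so that $\phi$ and $\phi_d$ have compact support.

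For a finite measure $\nu$ on $\Sp$, define the bounded network
\[
F[\nu](x)=\int_{\Sp}\phi(w\cdot x)\,d\nu(w).
\]
We write $F[a]$ when $d\nu=a\,dw$. We will use the elementary bound
\begin{equation}\label{eq:band}
\int_{\Sp}e^{-c|w\cdot x|}\,dw\le C(1+|x|)^{-1}.
\end{equation}

\begin{lemma}[Decay of Smooth Superpositions]\label{lem:decay}
For $a\in C^\infty(\Sp)$,
\[
|F[a](x)|\le\frac{C}{(1+|x|)^d}\sum_{j=0}^d\int_{\Sp}|\nabla^ja(w)|\,e^{-c|w\cdot x|}\,dw\le\frac{C\|a\|_{C^d}}{(1+|x|)^{d+1}}.
\]
In particular $\Phi:=F[1]$ lies in $L^1\cap L^\infty$. Its translates span a dense subspace of $L^q(\R^d)$ for every $2\le q<\infty$.
\end{lemma}

\begin{proof}
We may assume $|x|\ge1$. Put $e=x/|x|$ and split $a$ smoothly into two parts, supported in $\{|w\cdot e|\ge1/4\}$ and in $\{|w\cdot e|\le1/2\}$. On the first set, $|\phi(w\cdot x)|\le C|x|^{-d}e^{-c|w\cdot x|}$. On the second, the tangent field
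\[
Y=\frac{e-(w\cdot e)w}{1-(w\cdot e)^2}
\]
is smooth and satisfies $Y(w\cdot x)=|x|$. Hence $\phi(w\cdot x)=|x|^{-d}Y^d[\phi_d(w\cdot x)]$, and $d$ integrations by parts give the first inequality. The second follows from \eqref{eq:band}.

Polar coordinates show that $\widehat\Phi(\xi)$ is a nonzero multiple of $|\xi|^{1-d}(\widehat\phi(|\xi|)+\widehat\phi(-|\xi|))$. Since $\widehat\phi$ is analytic and not odd, $\widehat\Phi\neq0$ almost everywhere. Let $h\in L^{q'}$ annihilate all translates of $\Phi$, with $q'\le2$. Then $\widehat h$ is a function and $\widehat h\,\widehat\Phi=0$, so $h=0$.
\end{proof}

\begin{definition}[Random Thinning]
Let $u$ be a smooth probability density on $\Sp$. Its $(N,\delta)$-thinning is the random density
\[
u'=\frac1N\sum_{i=1}^N\chi_{\delta,v_i},
\]
where $v_1,\dots,v_N$ are independent with law $u\,dw$. We write $u_\delta=\E u'$.
\end{definition}

The mollification $u_\delta$ converges to $u$ in $C^d$ as $\delta\to0$. By Lemma \ref{lem:decay}, $F[u_\delta]\to F[u]$ in $L^q$.

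\begin{lemma}[Fluctuations of a Thinning]\label{lem:thin}
Let $q\ge2$ and $W_u(x)=\int(1+u(w))e^{-c|w\cdot x|}\,dw$. If $\delta$ is small enough in terms of $u$, then
\[
\E\big|F[u'](x)-F[u_\delta](x)\big|^q\le\frac{C}{(1+\delta|x|)^{dq}}\Big(N^{-q/2}W_u(x)^{q/2}+N^{1-q}W_u(x)\Big),
\]
where $C$ does not depend on $u$, $N$, $\delta$ or $x$.
\end{lemma}

\begin{proof}
Let $M(v)\le1$ be the mean of $e^{-c|w\cdot x|}$ over the cap of radius $\delta$ about $v$. Then
\[
|F[\chi_{\delta,v}](x)|\le C(1+\delta|x|)^{-d}M(v).
\]
This follows from \eqref{eq:phi} when $\delta|x|\le1$, and from Lemma \ref{lem:decay} otherwise. For small $\delta$, the cap averages of $u$ are at most $1+u$. So $\E M(v_1)^r\le\E M(v_1)\le W_u(x)$ for $r\ge1$. Now apply Rosenthal's inequality (Theorem \ref{th:rosenthal}).
\end{proof}

The two terms of Rosenthal's inequality correspond to the last two branches of \eqref{eq:s}. Indeed, for $q\ge2$ we have $q/2\ge d-sq/2$, $d-1\le s(q-1)$ and $0<s<d$. Therefore, if $0<\delta\le1$ and $N\delta^s\ge1$,
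\begin{equation}\label{eq:integral}
\begin{split}
\int_{\R^d}\frac{N^{-q/2}(1+|x|)^{-q/2}+N^{1-q}(1+|x|)^{-1}}{(1+\delta|x|)^{dq}}\,dx
&\le C\big((N\delta^s)^{-q/2}+(N\delta^s)^{1-q}\big)\\
&\le C(N\delta^s)^{-q/2}.
\end{split}
\end{equation}

\section{The Width Threshold for Localized Targets}\label{sec:width}

For $g\in L^q(\R^d)$, define
\[
\mathcal E_q(g;m,R)=\inf\Big\|g-\sum_{j=1}^mf_j(w_j\cdot x)\Big\|_{L^q(B_R)},
\]
where the infimum is over all $w_j\in\Sp$ and all locally integrable $f_j:\R\to\R$. Let $\mathcal E_q^\sigma$ be the same infimum restricted to single neurons $f_j(t)=c_j\sigma(t-b_j)$. Clearly $\mathcal E_q\le\mathcal E_q^\sigma\le\|g\|_q$.

\begin{theorem}[Zero--One Law for the Width]\label{th:width}
Let $1\le q<\infty$ and $g\in L^q(\R^d)$. Let $m=m(R)$, with $R\to\infty$.
\begin{enumerate}
\item If $m/R^{s(q)}\to0$, then $\mathcal E_q(g;m,R)\to\|g\|_q$.
\item If $m/R^{s(q)}\to\infty$, then $\mathcal E_q(g;m,R)\to0$. If moreover $q\ge2$ and $\sigma$ satisfies Hypothesis \ref{hyp:loc}, then $\mathcal E^\sigma_q(g;m,R)\to0$.
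\end{enumerate}
\end{theorem}

The profiles $f_j$ may be arbitrarily large and the directions may cluster. The lower bound therefore needs a test function that is supported in $B_R$ and annihilates the ridge functions exactly.

\begin{lemma}[Exact Annihilation of $m$ Directions]\label{lem:ghost}
Let $\psi\in\mathcal S_0$. There is a constant $C_\psi$ with the following property. If $R\ge C_\psi$, $m\le R^s/C_\psi$ and $w_1,\dots,w_m\in\Sp$, then there is a real $\Psi\in C_c^\infty(B_R)$ such that $\widehat\Psi$ vanishes on every line $\R w_j$ and
\[
\|\Psi-\psi\|_{q'}\le C_\psi\big((m/R^s)^{1/2}+R^{-1}\big).
\]
\end{lemma}

\begin{proof}
Choose $L$ such that $L|\xi|\ge4$ on $\supp\widehat\psi$, and put $n=\lfloor R/(10L)\rfloor$.

\medskip\noindent\textbf{Step 1: A polynomial cutoff.}
We use squares of reproducing kernels, a device known from lower bounds for quadrature \cite{vybiral}. The real homogeneous polynomials of degree $n$ form a subspace of $L^2(\Sp)$ of dimension $D=\binom{n+d-1}{d-1}$. Let $K_w$ be its reproducing kernel. By rotation invariance, $\|K_w\|_2^2=D$ for all $w$. Let $(p_i)$ be an orthonormal basis of $V=\operatorname{span}\{K_{w_j}:j\le m\}$, and set $Q=D^{-1}\sum_ip_i^2$. Let $a$ be the restriction of $Q$ to the sphere, so that $a(\xi)=Q(\xi)/|\xi|^{2n}$.

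The number $Da(w)$ is the squared norm of the projection of $K_w$ on $V$. Hence
\[
0\le a\le1,\qquad a(\pm w_j)=1,\qquad\int a\,dw\le m/D .
\]
By Bernstein's inequality (Theorem \ref{th:poly}), $a$ is an $(m,1/n)$-cutoff. Lemma \ref{lem:cost} then gives $\|T_\psi a\|_{q'}\le C_\psi(m/R^s)^{1/2}$.

\medskip\noindent\textbf{Step 2: Removal of the singularity at the frequency origin.}
Set
\[
\eta(\xi)=\Big(\frac{\sin L|\xi|}{L|\xi|}\Big)^2,\qquad h=\sum_{k=n}^{2n}\binom{2n}{k}(1-\eta)^k\eta^{2n-k}.
\]
Then $0\le h\le1$. On $\supp\widehat\psi$ we have $\eta\le1/16$, so $1-h\le4^n16^{-n}=4^{-n}$ there.

By finite propagation speed for the wave equation, $\cos(t|\xi|)$ is the Fourier transform of a distribution supported in $\{|x|\le|t|\}$. The identities
\[
\eta(\xi)=\int_{-2L}^{2L}\frac{2L-|t|}{4L^2}\cos(t|\xi|)\,dt,\qquad
\frac{1-\cos(t|\xi|)}{|\xi|^2}=\int_0^t(t-r)\cos(r|\xi|)\,dr
\]
show that $\eta$ and $(1-\eta)/|\xi|^2$ are Fourier transforms of distributions supported in $\overline{B_{2L}}$. Now $h$ is a polynomial of degree at most $2n$ in $\eta$, and
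\[
ha=Q\,\Big(\frac{1-\eta}{|\xi|^2}\Big)^n\sum_{k=n}^{2n}\binom{2n}{k}(1-\eta)^{k-n}\eta^{2n-k}.
\]
So the real even function $h(1-a)$ is the Fourier transform of a distribution supported in $\overline{B_{4Ln}}$, and $4Ln\le2R/5$.

\medskip\noindent\textbf{Step 3: The test function.}
Let $\psi_R(x)=\psi(x)\chi(2|x|/R)$, and define $\widehat\Psi=h(1-a)\widehat{\psi_R}$. Then $\Psi$ is real, belongs to $C_c^\infty(B_R)$, and $\widehat\Psi$ vanishes on the lines $\R w_j$. Furthermore,
\[
\|\widehat\Psi-(1-a)\widehat\psi\|_1\le\|\widehat{\psi_R}-\widehat\psi\|_1+4^{-n}\|\widehat\psi\|_1=O(R^{-d-1}).
\]
Hence $\Psi=\psi-T_\psi a+O(R^{-d-1})$ uniformly in $x$, and $\|\Psi-\psi\|_{L^{q'}(B_R)}\le\|T_\psi a\|_{q'}+O(R^{-1})$. Outside $B_R$, $\Psi$ vanishes and the $L^{q'}$ norm of $\psi$ is $O(R^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:width}]
\textbf{Step 1: The lower bound.}
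Given $\eps>0$, choose $\psi\in\mathcal S_0$ with $\|\psi\|_{q'}=1$ and $\langle g,\psi\rangle\ge\|g\|_q-\eps$. Let $f=\sum_{j\le m}f_j(w_j\cdot x)$, take $\Psi$ from Lemma \ref{lem:ghost}, and put $\gamma=\|\Psi-\psi\|_{q'}$. By the projection-slice theorem, $\Psi$ has integral zero on every hyperplane normal to some $w_j$. Thus $\langle f,\Psi\rangle=0$, and
\[
\|g\|_q-\eps-\gamma\|g\|_q\le\langle g-f,\Psi\rangle\le(1+\gamma)\|g-f\|_{L^q(B_R)}.
\]
If $m/R^s\to0$, then $\gamma\to0$ uniformly in $f$. This proves the first assertion.

\medskip\noindent\textbf{Step 2: The upper bound for $q\ge2$.}
Since ReLU satisfies Hypothesis \ref{hyp:loc}, it is enough to treat $\mathcal E_q^\sigma$. Let $v_1,\dots,v_N$ be independent and uniform on $\Sp$, with $N\ge R^s$, and set $\Phi_N(x)=N^{-1}\sum_i\phi(v_i\cdot x)$. Rosenthal's inequality, \eqref{eq:band}, and \eqref{eq:integral} with $\delta=1/R$ give
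\[
\E\|\Phi_N-\Phi\|_{L^q(B_{2R})}^q\le C(R^s/N)^{q/2}.
\]
Fix a realization that satisfies this bound. By Lemma \ref{lem:decay}, $g$ is within $\eps$ of a finite combination of translates of $\Phi$. Replace $\Phi$ by $\Phi_N$ in this combination. The result has at most $C_{g,\eps}N$ neurons. For large $R$, its error on $B_R$ is at most $\eps+C_{g,\eps}(R^s/N)^{1/2}$. Take $N=\lfloor m/C_{g,\eps}\rfloor$.

\medskip\noindent\textbf{Step 3: The upper bound for $q<2$.}
By density we may assume $\widehat g\in C_c^\infty(B_L)$ for some $L$. Let $n=\lceil6LR\rceil$. On $B_R$, the Taylor polynomial of $g$ of degree $n$ has error at most $\|\widehat g\|_1(LR)^{n+1}/(n+1)!\le2^{-n}\|\widehat g\|_1$. By Theorem \ref{th:poly}, this polynomial is a sum of $O(R^{d-1})$ ridge functions.
\end{proof}

\begin{remark}[Resolution and Depth]
After rescaling to the unit ball, Theorem \ref{th:width} says that $m$ ridge functions resolve an isolated feature in $L^q$ down to the diameter $m^{-1/s(q)}$, and no further. With two hidden ReLU layers there is no such limit, since the translates and dilates of $(1-\sum_i|x_i|)_+$ span a dense subspace of $L^q(\R^d)$. For $q\ge2$, the theorem thus gives the exact growth exponent of the gap between one and two hidden layers, for every nonzero target.
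\end{remark}

\section{Absolute Continuity and Dimension of the Angular Marginal}\label{sec:dimension}

\subsection{Negligible Sets of Directions}

Call a Borel set $E\subset\Sp$ \emph{$q$-thin} if $q\le2$ and $E$ has measure zero, or if $q>2$ and $\dim_HE<s(q)$. The set $E\cup(-E)$ is then $q$-thin as well, so we consider only symmetric sets.

\begin{theorem}[Thin Sets of Directions Contribute a Polynomial]\label{th:removable}
Let $\sigma$ be any continuous activation of polynomial growth, and let $f=\Rs^*\mu$ be a network in $L^q(\R^d)$. If $E=-E$ is $q$-thin, then $\Rs^*(\mu|_{E\times\R})$ is a polynomial. In particular, if $\mu$ is concentrated on $E\times\R$, then $f=0$.
\end{theorem}

\begin{proof}
Fix $\psi\in\mathcal S_0$. We must show that $\int_{E\times\R}\Rs\psi\,d\mu=0$. By inner regularity, we may replace $E$ by a symmetric compact subset $K$. By \eqref{eq:intertwine}, H\"older's inequality and dominated convergence, it is enough to find a sequence of smooth even functions $0\le a\le1$ such that
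\[
a\to\mathbf 1_K\ \text{pointwise},\qquad\|T_\psi a\|_{q'}\to0 .
\]
If $q\le2$, the first property implies $\|a\|_2\to0$, and Lemma \ref{lem:cost} gives the second.

Let $q>2$, and fix $t$ with $\dim_HK<t<s$. Given $0<\eps<1$, cover $K$ by a finite symmetric family of caps centred on $K$, of which $N_j$ have radius $2^{-j}$, with $\sum_jN_j2^{-jt}\le\eps$. By mollification, choose even functions $0\le a_j\le1$ that equal $1$ on the caps of radius $2^{-j}$, vanish outside their triples, and satisfy $|\nabla^la_j|\le C2^{jl}$ for $l\le d$. Put
\[
a=1-\prod_j(1-a_j)=\sum_ja_j\prod_{i<j}(1-a_i).
\]
By Leibniz's rule, the derivatives of order $l\le d$ of the $j$-th term are bounded by $C(\sum_{i\le j}2^i)^l\le C2^{jl}$. That term is therefore an $(N_j,2^{-j})$-cutoff. Lemma \ref{lem:cost} gives
\[
\|T_\psi a\|_{q'}\le C_\psi\sum_j(N_j2^{-js})^{1/2}\le C_\psi\,\eps^{1/2}\sum_{j\ge0}2^{-j(s-t)/2}.
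\]
Also, $a=1$ on $K$, and $a=0$ at distance greater than $3\eps^{1/t}$ from $K$. Let $\eps\to0$.

The last assertion holds because the only polynomial in $L^q$ is zero.
\end{proof}

\subsection{Optimality of the Linear Inversion among All Measures}

Suppose, as in \cite[Section 6]{dus}, that for some integer $\alpha\ge1$ the Fourier transform of $D^\alpha\sigma$ is a smooth, even and nowhere vanishing function. For ReLU this holds with $\alpha=2$. Let $\epsilon_\sigma=(-1)^\alpha$, let $I\mu$ be the image of $\mu$ under $(w,b)\mapsto(-w,-b)$, and set
\[
\mu_{\mathrm{sym}}=\tfrac12(\mu+\epsilon_\sigma I\mu).
\]
The function $\sigma(t)-\epsilon_\sigma\sigma(-t)$ has vanishing $\alpha$-th derivative. Hence $\Rs^*(\mu-\mu_{\mathrm{sym}})$ is a polynomial of degree less than $\alpha$.

For $p\ge k_\sigma+\alpha+2$, the space $\mathcal B$ of \cite{dus} consists of those $f\in L^1_p=L^1((1+|x|)^pdx)$ that have a representing measure in $\mathcal M_p$ with absolutely continuous angular marginal. Theorem 6.3 of \cite{dus} and its proof show that $Pf:=\mu_{\mathrm{sym}}$ is the same for all such measures, that it represents $f$, and that it has the least norm among them.

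\begin{corollary}[Automatic Angular Absolute Continuity]\label{cor:dus}
Let $\sigma$ be as above, and let $f=\Rs^*\mu$ be a network.
\begin{enumerate}
\item If $f\in L^q$, the angular marginal of $\mu_{\mathrm{sym}}$ vanishes on every $q$-thin set. For $q\le2$ it is therefore absolutely continuous.
\item In the setting of \cite[Theorem 6.3]{dus}, if $f\in L^1_p$ and $\mu\in\mathcal M_p$, then $f\in\mathcal B$ and $Pf=\mu_{\mathrm{sym}}$. Thus $Pf$ has the least norm among all measures in $\mathcal M_p$ that represent $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $E=-E$ be $q$-thin, and let $\lambda=\mu_{\mathrm{sym}}|_{E\times\R}=(\mu|_{E\times\R})_{\mathrm{sym}}$. By Theorem \ref{th:removable}, $\Rs^*\lambda$ is a polynomial. Take real functions $a\in C^\infty(\Sp)$ and $v$ with $\widehat v\in C_c^\infty(\R\setminus\{0\})$, and set
\[
h(w,b)=a(w)v(b)+\epsilon_\sigma a(-w)v(-b).
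\]
Away from $0$, $\widehat\sigma$ is smooth and nonzero, and $\widehat\sigma(-\rho)=\epsilon_\sigma\widehat\sigma(\rho)$. Write $\widehat h$ for the Fourier transform in $b$. The formula $\widehat\psi(\rho w)=\widehat h(w,\rho)/\widehat\sigma(-\rho)$ then defines a function $\psi\in\mathcal S_0$, and $\Rs\psi=h$. It follows that
\[
0=\int h\,d\lambda=2\int a(w)v(b)\,d\lambda(w,b).
\]
These products span a dense subspace of $C_0(\Sp\times\R)$, so $\lambda=0$. This proves the first assertion.

For the second, consider the measures $\lambda\in\mathcal M_p$ with $\lambda_{\mathrm{sym}}=0$ and absolutely continuous angular marginal. Their outputs form a finite-dimensional, hence closed, space of polynomials. Averaging $\mu-\mu_{\mathrm{sym}}$ over small rotations produces such measures, whose outputs converge to $\Rs^*(\mu-\mu_{\mathrm{sym}})$. So this polynomial equals $\Rs^*\lambda$ for some such $\lambda$. By the first assertion with $q=1$, the measure $\mu_{\mathrm{sym}}+\lambda$ has absolutely continuous angular marginal, and it represents $f$. Therefore $f\in\mathcal B$ and $Pf=\mu_{\mathrm{sym}}$. Finally, $\|\mu_{\mathrm{sym}}\|_{\mathrm{TV},p}\le\|\mu\|_{\mathrm{TV},p}$.
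\end{proof}

\subsection{Networks of Critical Dimension}

The next construction is in the tradition of random measures with prescribed dimension and Fourier decay \cite{salem,korner}.

\begin{theorem}[Universal Approximation at the Critical Dimension]\label{th:sharp}
Assume Hypothesis \ref{hyp:loc}. For $2<q<\infty$, the networks $\Rs^*\mu\in L^q(\R^d)$ for which $\supp\mu$ is compact and has Hausdorff dimension at most $s(q)$ are dense in $L^q(\R^d)$.

Consequently, for every $1\le q<\infty$, the least Hausdorff dimension of a Borel set of directions that carries a nonzero network in $L^q$ is exactly $s(q)$.
\end{theorem}

\begin{proof}
Let $u$ be a smooth probability density, and let $u'$ be its $(N,\delta)$-thinning with $N=\lceil\delta^{-s}\log(1/\delta)\rceil$. By \eqref{eq:band}, $W_u(x)\le C_u(1+|x|)^{-1}$. Lemma \ref{lem:thin} and \eqref{eq:integral} then show that $\E\|F[u']-F[u]\|_q^q\to0$ as $\delta\to0$.

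Fix $\eps>0$ and start from $u_0=1$. We can choose successively $\delta_n\le\delta_{n-1}/2$ and a realization $u_n$ of the corresponding $(N_n,\delta_n)$-thinning of $u_{n-1}$, such that $\|F[u_n]-F[u_{n-1}]\|_q\le2^{-n}\eps$. Let $\nu$ be a weak limit point of the measures $u_n\,dw$. By Fatou's lemma, $\|F[\nu]-\Phi\|_q\le\eps$. For every $n$, the set $E=\supp\nu$ is covered by $N_n$ closed caps of radius $2\delta_n$. So $\dim_HE\le s$.

By Lemma \ref{lem:decay}, any element of $L^q$ can be approximated by a finite combination of translates $F[\nu](\cdot-y_l)$, with $\nu$ as above. The weight measure of this combination is supported on the finitely many sets $\{(w,b_i+w\cdot y_l):w\in E\}$, which are Lipschitz images of $E$.

In the last assertion, the lower bound is Theorem \ref{th:removable}. It is attained by $F[\nu]$ when $q>2$, and by $\Phi$ when $q\le2$.
\end{proof}

Since $s(q)<d-1$ for $q>2$, the absolute continuity in Corollary \ref{cor:dus} fails for every $q>2$.

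\section{Piecewise Affine Networks and Besicovitch Sets}\label{sec:affine}

In this section $\sigma(t)=\max(t,0)$. A continuous function is \emph{countably piecewise affine} if it is locally affine outside a closed set of Lebesgue measure zero.

\begin{theorem}[Decaying Piecewise Affine Networks]\label{th:affine}
Let $1<q<\infty$. There is a nonzero countably piecewise affine ReLU network in $L^q(\R^d)$ if and only if $d=2$ or $q\ge d$.

Moreover, if $d\ge3$ and $1\le q<d$, every ReLU network in $L^q(\R^d)$ belongs to $W^{2,1}_{\mathrm{loc}}(\R^d)$.
\end{theorem}

The delicate case is $q=d\ge3$. The directions must then have dimension at least one, while their hyperplanes must cover only a null set. We achieve this by thinning at the rate of a critical branching process. Random Cantor sets with null projections were obtained in a related way by Peres and Solomyak \cite{ps}.

For $e\in\Sp$ and $|\theta|<\pi/2$, let $\Pi(e,\theta)=\{w\in\Sp:w\cdot e=\sin\theta\}$ be the parallel of latitude $\theta$ with pole $e$. For compact $K\subset\Sp$, let $\Fav(K)$ be the $de\,d\theta$-measure of the set of parallels that meet $K$. For a smooth probability density $u$, let $Z_u(e,\cdot)$ be the density of the latitude $\arcsin(w\cdot e)$ under $u\,dw$. By the coarea formula, $Z_u(e,\theta)$ is a fixed multiple of the surface integral of $u$ over $\Pi(e,\theta)$. It is bounded and uniformly continuous, and $\iint Z_u\,de\,d\theta=1$.

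\begin{lemma}[Critical Thinning]\label{lem:critical}
Let $d\ge3$ and $0<\eps<1$, and let $u$ be a smooth probability density. There is a smooth probability density $\tilde u$, supported within distance $\eps$ of $\supp u$, such that
\[
\|F[\tilde u]-F[u]\|_d<\eps\qquad\text{and}\qquad\Fav(\supp\tilde u)<\eps .
\]
\end{lemma}

\begin{proof}
Let $\bar\chi$ be the one-dimensional marginal of the probability density on $\R^{d-1}$ proportional to $\chi(|y|)$. For an integer $\omega\ge1$, set
\[
\Lambda(\lambda)=\omega\int_{-1}^1\big(\exp(\lambda\bar\chi(t)/\omega)-1\big)\,dt,\qquad\lambda\in\R .
\]

\medskip\noindent\textbf{Step 1: One generation.}
Let $u$ be any smooth probability density, and let $u'$ be its $(N,\delta)$-thinning with $N=\lceil\omega/\delta\rceil$. We claim that, as $\delta\to0$ with $u$, $\omega$, $\lambda$ and $G\in L^d(\R^d)$ fixed,
\begin{align}
\E\exp\big(\lambda Z_{u'}(e,\theta)\big)&\to\exp\big(\Lambda(\lambda)Z_u(e,\theta)\big)\quad\text{pointwise and boundedly},\label{eq:a}\\
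\limsup\E\Fav(\supp u')&\le\iint\big(1-\exp(-2\omega Z_u)\big)\,de\,d\theta,\label{eq:b}\\
\limsup\E\|G+F[u']-F[u]\|_d^d&\le\|G\|_d^d+C\omega^{-d/2}\int(1+Z_u(e,0))^{d/2}\,de,\label{eq:c}
\end{align}
where $C$ is independent of $u$, $G$ and $\omega$.

Write the latitude of a sample $v$ as $\theta+\delta t$. Its cap misses $\Pi(e,\theta)$ unless $|t|\le1$. On this interval, $t$ has density $\delta(Z_u(e,\theta)+o(1))$, which is at most $C_u\delta$. Moreover, $\delta Z_{\chi_{\delta,v}}(e,\theta)$ is bounded by a constant, and rescaling the cap shows that it tends to $\bar\chi(t)$. By independence,
\[
\E\exp\big(\lambda Z_{u'}(e,\theta)\big)=\Big(1+\frac{\delta}{\omega}\Lambda(\lambda)Z_u(e,\theta)+o(\delta)\Big)^N,
\]
where the base is $1+O(\delta)$ uniformly in $(e,\theta)$. This gives \eqref{eq:a}. The probability that all the caps miss $\Pi(e,\theta)$ is $(1-2\delta Z_u(e,\theta)+o(\delta))^N$, which gives \eqref{eq:b}.

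For \eqref{eq:c}, let $x=re$ and integrate in the latitude. As $r\to\infty$, uniformly in $e$,
\[
rW_u(re)=\int r\exp(-cr|\sin\theta|)\,(Z_1+Z_u)(e,\theta)\,d\theta\ \longrightarrow\ \frac2c\,(Z_1+Z_u)(e,0).
\]
So $W_u(re)\le C(1+Z_u(e,0))/r$ for $r\ge R$, if $R$ is large in terms of $u$. We integrate Lemma \ref{lem:thin} with $q=d$ over $|x|\ge R$ and obtain
\[
\E\int_{|x|\ge R}|F[u']-F[u_\delta]|^d\,dx\le C\big((N\delta)^{-d/2}+(N\delta)^{1-d}\big)\int(1+Z_u(e,0))^{d/2}\,de .
\]
The bracket is at most $2\omega^{-d/2}$. The corresponding integral over $B_R$ tends to $0$, because $N\to\infty$. Also $F[u_\delta]\to F[u]$ in $L^d$. Use $|y+z|^d\le2^d(|y|^d+|z|^d)$ outside $B_R$, let $\delta\to0$, and then let $R\to\infty$. This proves \eqref{eq:c}.

\medskip\noindent\textbf{Step 2: Iterates of $\Lambda$.}
Fix an integer $\tau\ge1$ and put $J=\tau\omega$. For $\lambda>0$, Jensen's inequality gives $0<-\Lambda(-\lambda)\le2\omega(1-\exp(-\lambda/(2\omega)))$. Since $1/(1-\exp(-y))\ge1/y+1/2$ for $y>0$, it follows that
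\[
\frac1{|\Lambda(-\lambda)|}\ge\frac1\lambda+\frac1{4\omega}.
\]
Writing $\Lambda^j$ for the $j$-th iterate, we get
\begin{equation}\label{eq:neg}
-4/\tau\le\Lambda^{J-1}(-2\omega)<0 .
\end{equation}
Next, $0\le\Lambda(\lambda)\le\lambda+C_0\lambda^2/\omega$ for $0\le\lambda\le1$, with a constant $C_0\ge1$ independent of $\omega$. Let $\lambda_0=1/(4C_0\tau)$. By induction,
\begin{equation}\label{eq:pos}
0\le\Lambda^j(\lambda_0)\le(1+j/J)\lambda_0\le1\qquad(0\le j\le J).
\end{equation}

\medskip\noindent\textbf{Step 3: $J$ generations.}
Fix a tolerance $0<\gamma\le1/J$. Starting from $u_0=u$, let $u_j$ be the $(\lceil\omega/\delta_j\rceil,\delta_j)$-thinning of $u_{j-1}$, for $1\le j\le J$. The scale $\delta_j$ depends on the earlier samples. It is the largest power of $2$ below $\eps/J$ for which, conditionally on those samples, the following hold for $u_{j-1}$ with error at most $\gamma$:
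\begin{itemize}
\item the bound \eqref{eq:b}, and the bound \eqref{eq:c} with $G=F[u_{j-1}]-F[u]$;
\item the relation \eqref{eq:a} integrated in $(e,\theta)$, for $\lambda=\Lambda^i(-2\omega)$, $0\le i\le J$;
\item the relation \eqref{eq:a} at $\theta=0$ integrated in $e$, for $\lambda=\Lambda^i(\lambda_0)$, $0\le i\le J$.
\end{itemize}
Such a scale exists by Step 1. The support of $u_J$ lies within $\eps$ of $\supp u$.

Condition backwards from the last generation. By \eqref{eq:neg},
\[
\E\Fav(\supp u_J)\le\iint\big(1-\exp(-4Z_u/\tau)\big)\,de\,d\theta+J\gamma\le\frac4\tau+J\gamma .
\]
In the same way, \eqref{eq:pos} gives, for all $j\le J$,
\[
\E\int\exp(\lambda_0Z_{u_j}(e,0))\,de\le\int\exp(Z_u(e,0))\,de+1 .
\]
Thus $\E\int(1+Z_{u_j}(e,0))^{d/2}de\le C_{u,\tau}$, independently of $j$ and $\omega$. Summing \eqref{eq:c} over the $J=\tau\omega$ generations yields
\[
\E\|F[u_J]-F[u]\|_d^d\le C_{u,\tau}\,\omega^{1-d/2}+J\gamma .
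\]
Choose $\tau$ large, then $\omega$ large (this is where $d\ge3$ is used), and then $\gamma$ small. Both expectations become as small as we wish. By Markov's inequality, some realization $\tilde u$ of $u_J$ has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:affine}]
\textbf{Step 1: Regularity for $d\ge3$ and $q<d$.}
Here $s(q)>1$. We combine Corollary \ref{cor:dus} with the standard $L^2$ argument for unions of hyperplanes (compare \cite{marstrand,oberlin}). Let $f=\Rs^*\mu\in L^q$, and let $\nu$ be the angular marginal of $\mu_{\mathrm{sym}}$, which is an even measure. Since $f-\Rs^*\mu_{\mathrm{sym}}$ is affine, every second derivative of $f$ is a measure dominated by
\[
\Theta=\int\mathcal H^{d-1}|_{\{w\cdot x=b\}}\,d|\mu_{\mathrm{sym}}|(w,b).
\]
Fix $1<t<s(q)$. Let $E_n$ be the set of $w$ such that $\nu(B(w,r))\le nr^t$ for all $r>0$. By Theorem \ref{th:gmt}, the complement of $\bigcup_nE_n$ has dimension at most $t$. It is therefore $\nu$-null, by Corollary \ref{cor:dus}. So $\Theta$ is the increasing limit of the measures $\Theta_n$ obtained by integrating over $E_n\times\R$ only.

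The measure $\Theta_n$ is the vague limit, as $\eps\to0$, of the functions
\[
\Theta_{n,\eps}(x)=\frac1{2\eps}\,|\mu_{\mathrm{sym}}|\{(w,b):w\in E_n,\ |w\cdot x-b|<\eps\}.
\]
Two slabs of width $2\eps$ with normals $w,w'$ meet inside $B_R$ in volume at most $CR^{d-2}\eps^2/\sin\angle(w,w')$. Since $t>1$ and $\nu$ is even,
\[
\int_{B_R}\Theta_{n,\eps}^2\,dx\le CR^{d-2}\int_{E_n}\int_{\Sp}\frac{d\nu(w')\,d\nu(w)}{\sin\angle(w,w')}<\infty,
\]
uniformly in $\eps$. Hence $\Theta_n\in L^2_{\mathrm{loc}}$, the measure $\Theta$ is absolutely continuous, and $f\in W^{2,1}_{\mathrm{loc}}$. If $f$ is also countably piecewise affine, its Hessian vanishes. Then $f$ is affine and lies in $L^q$, so $f=0$.

\medskip\noindent\textbf{Step 2: Existence for $d\ge3$ and $q\ge d$.}
Starting from $u^{(0)}=1$, apply Lemma \ref{lem:critical} repeatedly, with parameters $\eps_n$ such that $\sum_n\eps_n<\|\Phi\|_d$. This produces densities $u^{(n)}$. The functional $\Fav$ is continuous along decreasing sequences of compact sets. So, for some $r_n>0$, the closed $r_n$-neighbourhood of $\supp u^{(n)}$ still has $\Fav<\eps_n$. We choose the later parameters so that $\sum_{l>n}\eps_l\le r_n$.

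Let $\nu$ be a weak limit point of $u^{(n)}dw$, and let $E=\supp\nu$. Then $\Fav(E)=0$, and $\|F[\nu]-\Phi\|_d<\|\Phi\|_d$ by Fatou's lemma. The network $F[\nu]$ is thus nonzero and belongs to $L^d\cap L^\infty\subset L^q$. It is locally affine outside the closed set
\[
\bigcup_i\{x:\ w\cdot x=b_i\text{ for some }w\in E\}.
\]
A point $x$ of the $i$-th set has $|x|\ge|b_i|$. If $|x|>|b_i|$, the parallel with parameters $(x/|x|,\arcsin(b_i/|x|))$ meets $E$. Because $b_i\ne0$, these parameters are smooth coordinates on $\{|x|>|b_i|\}$. So each of these sets is null.

\medskip\noindent\textbf{Step 3: Existence for $d=2$ and $q>1$.}
We place the neurons on a Besicovitch set of Kahane's type \cite{kahane}. Let $\mathcal C=\{\sum_{j\ge1}e_j4^{-j}:e_j\in\{0,1\}\}$. For $t=\sum_jt_j4^{-j}\in[0,1)$ with digits $t_j\in\{0,1,2,3\}$, put $\beta(t)=\sum_j(t_j\bmod2)4^{-j}$. Then $\beta(t)\in\mathcal C$ and $t-\beta(t)\in2\mathcal C$. Define
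\[
f(x_1,x_2)=\int_0^1\phi\big(x_2-tx_1-\beta(t)\big)\,dt .
\]
By the homogeneity of ReLU, $f$ is a network with a compactly supported weight measure. It is nonzero, because the Fourier transform of $f(0,\cdot)$ is a product of two nonzero entire functions. It is locally affine outside the closed set
\[
\bigcup_i\{x:\ x_2-b_i\in(x_1+1)\mathcal C+2x_1\mathcal C\}.
\]
By Theorem \ref{th:gmt}, almost every vertical section of this set is null. So the set is null.

It remains to prove integrability. The function $f$ is bounded, and $\|f(x_1,\cdot)\|_1\le\|\phi\|_1$ for all $x_1$. Let $4^n\le|x_1|<4^{n+1}$ with $n\ge1$. Since $\beta$ is bounded and $\phi$ has compact support, $|f(x)|\le C/|x_1|$.

The $n$-th partial sum $\beta_n$ of $\beta$ is a step function of total variation at most $n$, and $|\beta-\beta_n|\le4^{-n}$. Replacing $\beta$ by $\beta_n$ changes $f(x_1,\cdot)$ by at most $4^{-n}\|\phi'\|_1$ in $L^1(\R)$. After this replacement, integrate in $t$ over each step, using the compactly supported primitive $\phi_1$ of $\phi$. The two terms at an interior breakpoint differ by a translation equal to the jump of $\beta_n$ there. Therefore
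\[
\|f(x_1,\cdot)\|_1\le4^{-n}\|\phi'\|_1+\frac{2\|\phi_1\|_1+n\|\phi\|_1}{|x_1|}\le C\,\frac{\log|x_1|}{|x_1|}.
\]
Hence $\int|f(x)|^q\,dx_2\le C|x_1|^{-q}\log|x_1|$ for $|x_1|\ge4$, and $f\in L^q(\R^2)$ for every $q>1$.
\end{proof}

\begin{remark}[Remaining Cases]
We do not know whether a nonzero countably piecewise affine ReLU network can lie in $L^1(\R^2)$. For $q<2$, Theorem \ref{th:width} determines the threshold for the number of ridge functions, but gives only a lower bound for the number of neurons with a fixed activation.
\end{remark}

\appendix
\section{Classical Theorems Used in the Proofs}\label{sec:appendix}

\begin{theorem}[Rosenthal's Inequality \cite{rosenthal}]\label{th:rosenthal}
Let $q\ge2$, and let $X_1,\dots,X_N$ be independent copies of a real random variable $X$ with $\E|X|^q<\infty$. Then
\[
\E\Big|\frac1N\sum_{i=1}^NX_i-\E X\Big|^q\le C_q\Big(N^{-q/2}(\E X^2)^{q/2}+N^{1-q}\,\E|X|^q\Big).
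\]
\end{theorem}

\begin{theorem}[Two Facts on Polynomials]\label{th:poly}
Let $Q$ be a polynomial on $\R^d$ of degree at most $n$, with $n\ge1$.
\begin{enumerate}
\item Its restriction $a$ to the sphere satisfies Bernstein's inequality $\|\nabla^ja\|_{L^r(\Sp)}\le C_{d,j}\,n^j\|a\|_{L^r(\Sp)}$ for $1\le r\le\infty$ \cite[Chapter 4]{daixu}.
\item $Q$ is a sum of $\binom{n+d-1}{d-1}$ ridge polynomials \cite[Chapter 5]{pinkus}.
\end{enumerate}
\end{theorem}

The first fact is usually stated for the rotation fields $\xi_k\partial_l-\xi_l\partial_k$. These preserve the degree and span the tangent spaces of the sphere, which gives the form above.

\begin{theorem}[Densities and Projections]\label{th:gmt}
The following hold.
\begin{enumerate}
\item If $\nu$ is a finite Borel measure on $\R^d$ and $t>0$, the set of points $w$ with $\limsup_{r\to0}r^{-t}\nu(B(w,r))=\infty$ is $\mathcal H^t$-null \cite[Theorem 6.9]{mattila}.
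\item The four-corner Cantor set $\mathcal C\times\mathcal C$ projects onto a Lebesgue-null set in almost every direction. This is a case of Besicovitch's projection theorem \cite[Theorem 18.1]{mattila}.
\end{enumerate}
\end{theorem}

\end{document}
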